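# Barzilai–Borwein Steps Can Attract the GIST Algorithm to Saddle Points

Claude

*Autonomous unpublished manuscript*

## Abstract

The General Iterative Shrinkage and Thresholding (GIST) algorithm combines the exact proximal operator of a non-convex penalty with a line search initialized by the Barzilai–Borwein (BB) rule. Its limit points are known to be critical. The theory of saddle avoidance suggests that, for typical data, they should be local minimizers. We show that this is false for SCAD, MCP and the Log-Sum Penalty. For each of them there is a non-empty open set of least squares problems on which GIST, started at zero with its published parameters, converges linearly to a non-degenerate saddle point. The result holds for the monotone and the non-monotone line search and for every backtracking factor, and it extends to the logistic loss. Small perturbations of the data, the starting point and the step sizes do not remove the failure. The cause is an oscillation of the BB step size, governed by a quadratic map, which stabilizes the direction of negative curvature.

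## 1. Introduction

Gong et al. (2013) proposed GIST for sparse learning with non-convex penalties. It differs from related methods in two choices. It keeps the whole penalty inside the proximal operator, whereas Sequential Convex Programming (SCP) linearizes the concave part (Lu, 2012). It also starts each line search from the BB step size (Barzilai & Borwein, 1988). Its analysis guarantees criticality, which does not exclude saddle points.

This gap looks harmless. Gradient descent avoids strict saddle points from almost every starting point (Lee et al., 2019). So does a damped proximal gradient method (Davis & Drusvyatskiy, 2022), and so does gradient descent with a stabilized line search (Muşat & Boumal, 2025).

In this paper we ask whether the two choices made in GIST, taken together, can make a saddle point attracting. We prove that they can, on a set that is open in both the data and the starting point. The saddle point has no special degeneracy: for least squares with SCAD or MCP, the objective near it is a quadratic function with a non-singular Hessian. We know of no earlier example of this kind for a gradient or proximal gradient method.

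The mechanism is as follows. If the penalty has Hessian $-D$, a GIST step of size $1/t$ is a gradient step in the metric $tI-D$. Changing $t$ therefore changes the direction of the step. The BB rule then computes the next $t$ from that direction. Near certain saddle points this feedback makes $t$ oscillate with period two, and the amplitude of the oscillation adjusts itself so that the iterates cannot escape.

## 2. Saddle Points That Attract GIST

### 2.1 General Problems

We study
$$\min_{w\in\mathbb R^d}\ f(w)=l(w)+r(w),\qquad r(w)=\sum_i p(w_i),\tag{1}$$
under the following assumptions.

- **B1** $l$ has a Lipschitz continuous gradient.
- **B2** $p$ is Lipschitz, and $p(x)+\rho x^2/2$ is convex for some $\rho>0$. For every $\rho'<\rho$ there is a point $c>0$, near which $p$ is $C^2$, with $p''(c)<-\rho'$.
- **B3** $p$ is $C^2$ for large $x$, and $p'(x),p''(x)\to0$ as $x\to+\infty$.

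**Remark 1.** We call $w^\star$ a *non-degenerate saddle point* if $f$ is $C^2$ near $w^\star$, $\nabla f(w^\star)=0$, and $\nabla^2f(w^\star)$ is non-singular and indefinite.

### 2.2 Some Examples

Three of the four non-convex penalties tabulated by Gong et al. satisfy **B2** and **B3**. The fourth, Capped-$\ell_1$, is discussed in Section 2.3.4.

| Name | $p'(x)$ for $x>0$ | $\rho$ |
|---|---|---|
| Log-Sum Penalty (LSP) | $\lambda/(\theta+x)$ | $\lambda/\theta^2$ |
| SCAD | $\min\{\lambda,[\theta\lambda-x]_+/(\theta-1)\}$ | $1/(\theta-1)$ |
| MCP | $[\lambda-x/\theta]_+$ | $1/\theta$ |

In each case $p$ is even and $p(0)=0$.

### 2.3 Algorithm and Analysis

A *trial point* from $w$ with parameter $t$ is any
$$w^+\in\arg\min_u\ \langle\nabla l(w),u-w\rangle+\tfrac t2\|u-w\|^2+r(u).\tag{2}$$
At iteration $k$, GIST tries $t=\bar t^{(k)},\eta\bar t^{(k)},\eta^2\bar t^{(k)},\dots$. It takes as $w^{(k+1)}$ the first trial point with
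$$f(w^+)\le\max_{\max(0,k-m+1)\le i\le k}f(w^{(i)})-\tfrac\sigma2t\|w^+-w^{(k)}\|^2.\tag{3}$$
The case $m=1$ is the monotone criterion. We call the maximum in (3) the *reference value*. It is non-increasing in $k$.

The value $\bar t^{(0)}\in[t_{\min},t_{\max}]$ is given. For $k\ge1$, $\bar t^{(k)}$ is the BB value
$$\frac{\langle w^{(k)}-w^{(k-1)},\nabla l(w^{(k)})-\nabla l(w^{(k-1)})\rangle}{\|w^{(k)}-w^{(k-1)}\|^2},$$
clipped to $[t_{\min},t_{\max}]$. We allow any parameters with
$$\eta>1,\quad m\ge1,\quad 0<\sigma\le\sigma_0:=\frac{\eta-1}{250\eta^2},\quad 0<t_{\min}\le\frac{\rho}{2\eta},\quad t_{\max}\ge3\eta\rho.\tag{4}$$
Gong et al. use $\eta=2$ (so $\sigma_0=10^{-3}$), $m=5$, $\sigma=10^{-5}$ and $t_{\max}=1/t_{\min}=10^{30}$. The last two conditions in (4) only keep the clipping inactive in our construction.

**Remark 2.** We follow the algorithm that Gong et al. analyze. Their pseudocode multiplies $t$ by $\eta$ before the test, which amounts to replacing $\sigma$ by $\eta\sigma$. We solve (2) exactly. The SCAD and MCP formulas in their appendix do not scale the penalty correctly when $t\ne1$.

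#### 2.3.1 The Step Size Dynamics

Let $d=5$. Fix orthonormal coordinates $x$ with $x_1=w_1$ and $x_5=(w_2+w_3+w_4+w_5)/2$. Gradients, steps and Hessians are written in these coordinates, while $w_i$ always denotes an original coordinate.

Put $\chi=\sqrt{\eta-1}/\eta$, $\beta=0.98\chi$ and $\tau_0=\max(2,\eta)$. For a small $\varepsilon>0$ define
$$H_2=\begin{pmatrix}1+\beta\varepsilon&\varepsilon\\ \varepsilon&\varepsilon^2\end{pmatrix},\quad \Lambda=\mathrm{diag}(\eta,\eta,\tau_0),\quad H=H_2\oplus\Lambda,\quad D=e_1e_1^T,\quad A=H-D.$$
The matrices $H$, $-D$ and $A$ will approximate the Hessians of $l$, $r$ and $f$.

Since $\det H_2=\beta\varepsilon^3$, $H$ is positive definite. The leading block of $A$ is $\varepsilon\left(\begin{smallmatrix}\beta&1\\1&0\end{smallmatrix}\right)+O(\varepsilon^2)$. Hence every symmetric matrix within $\varepsilon^2$ of $A$ is non-singular and has exactly one negative eigenvalue.

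Let $R(\Delta)=\Delta^TH\Delta/\|\Delta\|^2$. We will show that the gradients $g$, steps $\Delta$ and accepted values $t$ of GIST eventually obey
$$(tI-D')\Delta=-g,\qquad g^+=g+A'\Delta,\qquad |t^+-\eta R(\Delta)|\le\varepsilon.\tag{5}$$
Here $D'$ and $A'$ may change at every step, subject to $\|D'-D\|\le\varepsilon^2$ and $\|A'-A\|\le\varepsilon^2$.

We describe a state $(g,t)$ with $g_1,g_2>0$ and $t>1$ by
$$\kappa=\chi\frac{g_2}{g_1},\qquad s=1-\kappa^2,\qquad v=\frac{\eta(t-1)}{(\eta-1)t},\qquad \xi=\frac{(g_3,g_4,g_5)}{g_1}.$$
The *trap* $\mathcal T$ is the open set of states with
$$\frac1{250\eta}<s<\frac1{10\eta},\qquad 1-2s^2<v<1+\frac{s^2}2,\qquad\|\xi\|<\varepsilon.$$

**Lemma 1.** *There are $\gamma,C>0$, depending only on $\eta$, such that the following holds for all small $\varepsilon$. Every finite or infinite sequence that obeys (5) and starts in $\mathcal T$ is in $\mathcal T$ at all even times. At all times it satisfies*
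$$t^{(k)}-1\ge0.8\sigma_0t^{(k)},\qquad \tfrac1\eta+2\gamma\le R(\Delta^{(k)})\le1-2\gamma,\qquad\|g^{(k)}\|\le C(1-\gamma\varepsilon)^k\|g^{(0)}\|.$$

**Proof.** Implied constants depend only on $\eta$. Put $\omega(v)=1+(\eta-1)(1-v)$, so that $t=\eta/\omega(v)$.

*One step.* Suppose that $\kappa$, $v$ and $\omega(v)$ lie in a fixed compact subset of $(0,\infty)$ and that $\xi=O(\varepsilon)$. The first equation of (5) gives
$$\Delta=-\frac{g_1}t\left[\Big(\frac{\eta}{(\eta-1)v},\ \frac\kappa\chi,\ \xi\Big)+O(\varepsilon^2)\right].$$
Hence $\Delta_2/\Delta_1=\sqrt{\eta-1}\,\kappa v+O(\varepsilon^2)$, and
$$R(\Delta)=\frac1{\omega(1-\kappa^2v^2)}+O(\varepsilon),\qquad v^+=1-\kappa^2v^2+O(\varepsilon).\tag{6}$$

Up to errors $O(\varepsilon^2g_1)$, we have $g_1^+=g_1+\varepsilon(\beta\Delta_1+\Delta_2)$ and $g_2^+=g_2+\varepsilon\Delta_1$. Therefore, for some $\gamma>0$,
$$1-O(\varepsilon)\le g_1^+/g_1\le1-\gamma\varepsilon,\qquad\xi^+=(I-\Lambda/t)\xi+O(\varepsilon^2),\tag{7}$$
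$$\kappa^+=\kappa+\frac{\varepsilon\chi}{\eta-1}F(\kappa,v)+O(\varepsilon^2),\qquad F(\kappa,v)=\omega(v)\Big[\eta\kappa^2-\frac{1-0.98\kappa}v\Big].\tag{8}$$

*The variable $v$.* Take a state in the closure of $\mathcal T$. Then $s\le1/10$ and $\omega(v)\in[0.99,1.01]$. Put
$$v'=1-\kappa^2v^2=s+\kappa^2(1-v^2),\qquad v''=1-\kappa^2v'^2.$$
Since $-s^2\le\kappa^2(1-v^2)\le4s^2$, we get
$$0.9s\le v'\le1.4s,\qquad 1-1.96s^2\le v''\le1-0.7s^2.\tag{9}$$
Thus (6)–(8) apply to two consecutive steps. After them $s$ has changed by $O(\varepsilon)$ and $v$ has become $v''+O(\varepsilon)$. By (9), the condition on $v$ holds again.

*The variable $\xi$.* For an entry $\eta$ of $\Lambda$, the two multipliers in (7) are $(\eta-1)(v-1)$ and $(\eta-1)(v'-1)+O(\varepsilon)$. Their product has modulus at most $2\eta^2s^2+O(\varepsilon)\le1/50+O(\varepsilon)$. For an entry $2$, each multiplier $1-2/t$ has modulus uniformly below one, because $t$ stays in a compact subset of $(1,\infty)$. So $\|\xi\|<\varepsilon$ holds again after two steps.

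*The variable $\kappa$.* Two steps change $\kappa$ by $\varepsilon\chi G/(\eta-1)+O(\varepsilon^2)$, where $G=F(\kappa,v)+F(\kappa,v')$. Write $\alpha=1-0.98\kappa$. We check the sign of $G$ at the two ends of the range of $\kappa$.

- At the lower end, $s=1/(10\eta)$. Since $1-\kappa\le0.52s$, we have $\alpha\le0.02+0.52s\le0.72\eta s$. Hence $\alpha/v\le\alpha/v'\le0.8\eta<\eta\kappa^2$, and $G>0$.
- At the upper end, $s=1/(250\eta)$ and $\alpha\ge0.02=5\eta s$. Hence $\alpha/v'>3.5\eta$. Since $\omega(v')\ge1$, we get $G\le1.01\eta-2.5\eta<0$.

By compactness, $G$ keeps these signs and stays away from zero in layers of fixed width at the two ends. For small $\varepsilon$, $\kappa$ moves inward in these layers. Elsewhere, a move of size $O(\varepsilon)$ cannot reach either end. So $\mathcal T$ is invariant under two steps.

*The three bounds.* By (9), $1-1/t=v(\eta-1)/\eta\ge0.9\sigma_0-O(\varepsilon)$ at all times. Also by (9), $v'$ and $v''$ lie in a fixed compact subset of $(0,1)$, so (6) puts $R(\Delta)$ in a fixed compact subset of $(1/\eta,1)$. The last bound follows from (7) and $\|g\|=O(g_1)$. We decrease $\gamma$ if necessary. ∎

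#### 2.3.2 Line Search Criterion

From now on $\varepsilon\le\sigma/4$ is fixed, and is small in terms of $\eta$ and $m$. Dividing $f$ and all values of $t$ by the same constant does not change the iterates. By **B2** we may therefore assume
$$p''(c)=-1,\qquad\rho\le1+\varepsilon^2.$$
Choose $a\in(0,1)$ and $W$ so that $p$ is $C^2$ with $|p''+1|\le\varepsilon^2/2$ on $[c-a,c+a]$, and with $|p''|\le\varepsilon^2/2$ on $[W,\infty)$. Let $L$ be the Lipschitz constant of $p$, and put $b=\eta(1+5L)$.

We call $w$ *regular* if

- $|w_1-c|<a/2$ and $w_i>W+b$ for $i\ge2$;
- $l$ is $C^2$, with $\|\nabla^2l-H\|\le\varepsilon^2/2$, within distance $b$ of $w$.

The next lemma separates the trial points into short steps and long jumps. The jumps increase $f$ by a fixed amount.

**Lemma 2.** *There are $\delta_0,J>0$, independent of $l$, with the following property. Let $w$ be regular, with $g=\nabla f(w)$ and $\|g\|\le\delta_0$. Let $w^+=w+\Delta$ be a trial point with parameter $t$.*

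*(i) If $t\ge1+\sigma_0/2$, then $\|\Delta\|\le4\|g\|/\sigma_0$, and the first two equations of (5) hold with $g^+=\nabla f(w^+)$. If also $g\ne0$, the BB value of this step is within $\varepsilon^2/2$ of $R(\Delta)$, and*
$$f(w^+)\le f(w)-\Big(t-\frac{1+R(\Delta)}2-\varepsilon^2\Big)\|\Delta\|^2.\tag{10}$$

*(ii) If $1/\eta\le t\le1-\gamma$, then $f(w^+)\ge f(w)+J$.*

**Proof.** Take $\delta_0\le1$. In both cases the optimality condition of (2) gives $\|\Delta\|\le(\|g\|+2\sqrt5L)/t\le b$.

(i) The objective of (2) is $(t-\rho)$-strongly convex and has gradient $g$ at $w$. This bounds $\|\Delta\|$. For small $\delta_0$, the segment $[w,w^+]$ therefore lies where $\|\nabla^2r+D\|\le\varepsilon^2/2$.

Let $H'$ and $-D'$ be the averages of $\nabla^2l$ and $\nabla^2r$ over this segment, and put $A'=H'-D'$. The condition $t\Delta+\nabla l(w)+\nabla r(w^+)=0$ is the first equation of (5), and the second holds by the definition of $A'$. The BB value is $\Delta^TH'\Delta/\|\Delta\|^2$.

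Strong convexity also gives
$$\langle\nabla l(w),\Delta\rangle+r(w^+)\le r(w)-(t-\rho/2)\|\Delta\|^2.$$
Adding the second-order Taylor bound for $l$ yields (10).

(ii) Problem (2) separates in the original coordinates. For $i\ge2$, both $w_i$ and $w_i^+$ lie in $(W,\infty)$, where the scalar objective has second derivative at least $1/(2\eta)$. So $|w_i^+-w_i|\le2\eta\|g\|$.

The first scalar objective is strictly concave on $[c-a,c+a]$ and has no minimizer inside that interval. So $|\Delta_1|\ge a/2$. By weak convexity of $r$ and Taylor's formula for $l$,
$$f(w^+)-f(w)\ge\langle g,\Delta\rangle+\tfrac12\Delta^T\big(H-(1+2\varepsilon^2)I\big)\Delta\ge\tfrac12(\beta\varepsilon-2\varepsilon^2)\Delta_1^2-O(\|g\|).$$
For small $\delta_0$ this is at least $J=\beta\varepsilon a^2/32$. ∎

**Lemma 3.** *There is $\delta_1>0$, independent of $l$, with the following property. Suppose that at some iteration $k$:*

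1. *every point within $a/4$ of $w^{(k)}$ is regular;*
2. *$\|\nabla f(w^{(k)})\|<\delta_1$ and $(\nabla f(w^{(k)}),\bar t^{(k)})\in\mathcal T$;*
3. *the reference value is less than $f(w^{(k)})+J/2$.*

*Then the later iterates stay within $a/4$ of $w^{(k)}$ and converge R-linearly to a non-degenerate saddle point. This remains true if each later BB value is multiplied by an arbitrary factor in $[1-\varepsilon^2,1+\varepsilon^2]$.*

**Proof.** We show by induction that the run obeys (5) from iteration $k$ on.

As long as it does, Lemmas 1 and 2(i) bound every gradient by $C\delta_1$ and the total path length by $4C\delta_1/(\sigma_0\gamma\varepsilon)$. For small $\delta_1$, the current iterate $w$ is therefore within $a/4$ of $w^{(k)}$, satisfies the hypotheses of Lemma 2, and has $f(w)\ge f(w^{(k)})-J/2$.

Any trial step that extends the sequence (5) has $t-1\ge0.8\sigma_0t$ and $R(\Delta)<1$. By (10) it passes the monotone test, and hence (3). In particular, $\bar t^{(k)}$ is accepted.

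At each later iteration, the initial value $\bar t$ is within $2\varepsilon^2$ of $R(\Delta)$ for the preceding step. It therefore lies in $[1/\eta,1-\gamma]$. By Lemma 2(ii), its trial point has objective value at least $f(w^{(k)})+J/2$. This exceeds the reference value, so the point is rejected. The next value $\eta\bar t$ satisfies the last relation of (5) and is accepted. This completes the induction.

The steps and gradients decay geometrically. At the limit, the gradient is zero and the Hessian is within $\varepsilon^2$ of $A$. ∎

#### 2.3.3 Convergence Analysis

It remains to reach the trap from a prescribed starting point. Condition 3 of Lemma 3 needs care, because the non-monotone criterion may accept jumps while early objective values are still in its memory. We use the coordinates $x_3,x_4$ to hold the BB value near $\eta$ until those values have been forgotten.

Choose $\tau\in(\tau_0,\tau_0+\varepsilon^2/8)$ so that neither $\tau$ nor $\tau/(2-\sigma)$ has the form $\eta^j\bar t^{(0)}$. For $\zeta>0$ and $z\in\mathbb R^4$ put
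$$\hat H=H_2\oplus\mathrm{diag}(\eta-\zeta,\eta+\zeta),\qquad z^\star=(c,0,0,0),$$
$$\hat l(z)=\tfrac12(z-z^\star)^T\hat H(z-z^\star)-p'(c)z_1,\qquad\hat f(z)=\hat l(z)+p(z_1).$$
For $t>\rho$, let $P_t$ apply the proximal operator of $p/t$ to the first coordinate and leave the others unchanged. It is continuous in $(t,z)$, and $\|P_t(z)-z\|\le L/t$. Consider the recursion
$$\hat z^{(j+1)}=P_{\hat t^{(j)}}\Big(\hat z^{(j)}-\frac{\nabla\hat l(\hat z^{(j)})}{\hat t^{(j)}}\Big),\qquad\hat t^{(0)}=\tau,\tag{11}$$
where $\hat t^{(j+1)}$ is the Rayleigh quotient of $\hat H$ at $\hat z^{(j+1)}-\hat z^{(j)}$.

**Lemma 4.** *Let $N=m+2$. For small $\zeta$ there is a point $\hat z^{(0)}$ for which the first $N$ steps of (11) are non-zero and*
$$\big((\nabla\hat f(\hat z^{(N)}),0),\ \hat t^{(N)}\big)\in\mathcal T.$$
*As $\zeta\to0$, $\hat z^{(j)}\to z^\star$ for $0\le j\le N$, and $\hat t^{(j)}\to\eta$ for $1\le j\le N$.*

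**Proof.** The point $z^\star$ is a critical point of $\hat f$ with non-singular Hessian. By the inverse function theorem, we can choose $\hat z^{(0)}\to z^\star$ with
$$\nabla\hat f(\hat z^{(0)})=\big(\zeta^{N-1/2},\ \zeta^{N-1/2}\kappa_0/\chi,\ \zeta,\ \zeta\big),\qquad\kappa_0=\sqrt{1-1/(20\eta)}.$$

While $\hat t^{(j)}$ is near $\eta$ or $\tau$, each step changes the first two gradient components by a relative amount $O(\varepsilon)$, as in (5). Since $N\varepsilon$ is small, they stay positive and of order $\zeta^{N-1/2}$, and $s$ stays in the range required by $\mathcal T$.

Call the last two gradient components $q_-$ and $q_+$. Step $j$ multiplies $q_\pm$ by $1-(\eta\pm\zeta)/\hat t^{(j)}$. In terms of their values before that step,
$$\hat t^{(j+1)}=\eta+\zeta\,\frac{q_+^2-q_-^2}{q_+^2+q_-^2}+O\Big(\frac{\zeta^{2N-1}}{q_+^2+q_-^2}\Big).$$
Since $N\ge3$ and $\tau>\eta$, the following statement holds for $j=1$:
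$$\hat t^{(j)}=\eta+o(\zeta),\qquad|q_\pm^{(j)}|=C_j\zeta^j(1+o(1))\ \text{ with a common }C_j>0.$$
If it holds for $j$, then
$$|q_\pm^{(j+1)}|=(C_j/\eta)\zeta^{j+1}(1+o(1)),\qquad \hat t^{(j+1)}=\eta+o(\zeta)+O(\zeta^{2(N-j)-1}).$$
So it holds up to $j=N-1$, and one more step gives $q_\pm^{(N)}=O(\zeta^N)$ and $\hat t^{(N)}=\eta+O(\zeta)$. The final state has $\xi=O(\sqrt\zeta)$ and $v=1+O(\zeta)$, so it lies in $\mathcal T$. All $N$ steps are non-zero and of size $O(\zeta)$. ∎

We can now prove the main result.

**Theorem 1.** *Let **B2**, **B3** and (4) hold. Fix any $w^{(0)}\in\mathbb R^5$ and any $\bar t^{(0)}\in[t_{\min},t_{\max}]$. There are a strongly convex quadratic $l_0$, a closed ball $\mathbb B$ and a number $\delta>0$ with the following property. Suppose that*

- *$l$ satisfies **B1**, is $C^2$ on $\mathbb B$, and obeys $\|\nabla l-\nabla l_0\|+\|\nabla^2l-\nabla^2l_0\|\le\delta$ there;*
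- *GIST is started within $\delta$ of $w^{(0)}$;*
- *each $\bar t^{(k)}$ is multiplied by an arbitrary factor in $[1-\delta,1+\delta]$.*

*Then the iterates stay in $\mathbb B$ and converge R-linearly to a non-degenerate saddle point of $l+r$.*

**Proof.** Let $t_*$ be the first number $\eta^j\bar t^{(0)}$, $j\ge0$, that exceeds $\tau/(2-\sigma)$. Then $t_*\ne\tau$ and $t_*>1+\sigma/2$. So $t_*$ exceeds $\rho$ and both eigenvalues of $H_2$. Fix $\zeta$ small enough for Lemma 4 and for the estimates below, with $t_*\ne\eta\pm\zeta$. Then $I-\hat H/t_*$ is invertible.

Write $x=(z,x_5)$. For $u\in\mathbb R^4$ and large $M$ define
$$l_M(x)=\hat l(z)+\frac\tau2(x_5-M)^2+\Big(\frac{x_5}M-1\Big)\langle u,z\rangle.$$
We keep $u$ fixed and let $M\to\infty$. The Hessian of $l_M$ tends to $\hat H\oplus\tau$. It is therefore eventually positive definite and within $\varepsilon^2/4$ of $H$.

We first follow the unperturbed run on $l_M$, using one observation repeatedly. Since $p$ is Lipschitz, every trial point equals $x-\nabla l_M(x)/t+O(1)$. Suppose its $z$-part is bounded and its last coordinate tends to $+\infty$. Then $w_2^+,\dots,w_5^+\to+\infty$, and for $t>\rho$ assumption **B3** gives
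$$x^+=P_t\big(x-\nabla l_M(x)/t\big)+o(1).\tag{12}$$

*Iteration 0.* For each fixed $t$, every trial point has $z^+=O(1)$ and $x_5^+=\tau M/t+O(1)$. Hence
$$f(w^+)-f(w^{(0)})+\frac\sigma2t\|\Delta\|^2=\frac12\Big(\frac{\tau M}t\Big)^2\big(\tau-(2-\sigma)t\big)+O(M).$$
So $t_*$ is accepted and all earlier values are rejected, each with strict inequality. By (12),
$$z^{(1)}\to\Psi(u):=P_{t_*}\Big(z^{(0)}-\frac{\nabla\hat l(z^{(0)})-u}{t_*}\Big).$$

*Iteration 1.* The first step has a bounded $z$-part and a last coordinate of order $M$. So $\bar t^{(1)}=\tau+O(M^{-2})$. By (12), the trial point has $x_5^+=M+o(1)$ and
$$z^+\to\Phi(u):=P_\tau\Big(\Psi(u)-\frac{\nabla\hat l(\Psi(u))+(\tau/t_*-1)u}\tau\Big).$$
Since $t_*\ne\tau$, $|\Delta_5|$ is again of order $M$. The objective falls by $\tau\Delta_5^2/2+O(M)$. Hence the trial is strictly accepted, and $\bar t^{(2)}\to\tau$.

*Choice of $u$.* Because $P_t(z)-z$ is bounded,
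$$\Phi(u)=Tu+\varphi(u),\qquad T=\frac1\tau\Big(I-\frac{\hat H}{t_*}\Big),$$
with $\varphi$ bounded and continuous. Brouwer's theorem, applied to $u\mapsto T^{-1}(\hat z^{(0)}-\varphi(u))$, gives a vector $u$ with $\Phi(u)=\hat z^{(0)}$. It does not depend on $M$. We fix this $u$.

*Iterations $2,\dots,N+1$.* We claim that
$$x^{(2+j)}=(\hat z^{(j)},M)+o(1),\qquad\bar t^{(2+j)}\to\hat t^{(j)}\qquad(0\le j\le N).$$
This holds for $j=0$. Suppose it holds for some $j<N$. By (12), the first trial point is $(\hat z^{(j+1)},M)+o(1)$. The limiting step is non-zero, so its BB value tends to $\hat t^{(j+1)}$.

For small $\zeta$ and large $M$, Lemma 2(i) applies to this trial, with $R(\Delta)\le\eta+o(1)$ and $t\ge\eta-O(\zeta)-o(1)$. The coefficient in (10) then exceeds $\sigma t/2$, so the trial is strictly accepted. This proves the claim.

At $k=N+2$, the reference value involves only iterates covered by the claim. The differences of their objective values tend to the differences of the numbers $\hat f(\hat z^{(j)})$, which vanish as $\zeta\to0$. By Lemma 4, all three conditions of Lemma 3 therefore hold with a positive margin, once $\zeta$ is small and then $M$ is large. Fix such an $M$ and put $l_0=l_M$.

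*Perturbations.* Let $\mathbb B$ contain all points within $b+2$ of $w^{(0)}$ or of a trial point of the first $N+2$ iterations. These iterations involve finitely many tests, and each is strict for every minimizer of (2).

The set of minimizers of (2) is compact and upper semicontinuous in $(w,\nabla l(w),t)$. It is a single point at each accepted $t$. The accepted steps are non-zero, so the BB values also vary continuously.

For small $\delta\le\varepsilon^2/4$, a perturbed run therefore makes the same decisions in these iterations and satisfies the conditions of Lemma 3 at $k=N+2$. That lemma completes the proof. ∎

The next theorem transfers this result to the two losses considered by Gong et al.:
$$\frac1{2n}\|Xw-y\|^2\qquad\text{and}\qquad\frac1n\sum_{i=1}^n\log\big(1+e^{-y_i(Xw)_i}\big).$$
Its proof is in the Appendix.

**Theorem 2.** *Let $p$ be LSP, SCAD or MCP, with any admissible $\lambda$ and $\theta$. Let (4) hold, let $d\ge5$, and start GIST at zero.*

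*(i) For least squares with any $n\ge5$, there is a non-empty open set of data $(X,y)$ on which GIST converges to a point that is not a local minimizer. The limit is a non-degenerate saddle point of $f$ restricted to the support of the limit.*

*(ii) For the logistic loss with any $n\ge6$ and any labels, the same holds on a non-empty open set of matrices $X$, for the penalty $\mu^2p(\cdot/\mu)$ and every sufficiently small $\mu>0$.*

For SCAD and MCP, the scaling in (ii) just replaces $\lambda$ by $\mu\lambda$. In (i), the failure has positive probability under every data distribution with a positive density, such as a noisy linear model with Gaussian design and Gaussian noise.

#### 2.3.4 Discussions

*Both design choices are needed for the trap.* Suppose $l$ and $r$ are quadratic near the saddle point, with Hessians $H$ and $-D$, and put $A=H-D$. An SCP step gives $g^+=(I-A/t)g$. If $Au=-\nu u$ with $\nu>0$, then
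$$\langle u,g^+\rangle=(1+\nu/t)\langle u,g\rangle.$$
Whatever positive step sizes SCP uses, it can therefore converge within this region only from a hyperplane.

A GIST step with $tI\succ D$ gives $g^+=(I-A(tI-D)^{-1})g$. The same conclusion holds if $t$ is constant or if $D$ is a multiple of the identity. In our construction neither is true, and the unstable direction changes from step to step.

*The saddle point can be far from optimal.* For MCP we may take $c=0.99\,\theta\lambda$. Move from the limit $w^\star$ in the direction $(-1,1/\varepsilon,0,0,0)$ until $w_1=0$, with $\mathbb B$ enlarged to contain this segment. For large $M$, the other coefficients stay where the penalty is constant. The normalized second derivative of $f$ along the segment is $-1+\beta\varepsilon+O(\delta/\varepsilon^2)$.

So, for small $\varepsilon$ and $\delta$, $f$ decreases along the whole segment. In the original units it falls by more than $0.9\cdot\theta\lambda^2/2$. GIST thus keeps a redundant variable and pays almost the largest penalty that one coefficient can incur.

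*Capped-$\ell_1$ is not affected.* The limit of a convergent run minimizes its own subproblem (2) for some $t$. None of its coordinates can therefore lie at a concave kink $\pm\theta$. If $l$ is convex, then $f$ is convex near the limit, which is hence a local minimizer. The experiments of Gong et al. use only this penalty, so they could not have shown the phenomenon.

## 3. Related Work

Most saddle avoidance results use the center-stable manifold theorem, following Lee et al. (2019). Davis & Drusvyatskiy (2022) treat damped proximal methods with a fixed step size for weakly convex problems. Bai et al. (2024) treat damped reweighted methods for sparse penalties. Muşat & Boumal (2025) ask how far saddle avoidance extends to line search methods. They prove it for a modified Armijo rule whose step size eventually becomes constant, and they later treat non-constant step sizes by a non-autonomous theorem (Muşat & Boumal, 2026). Theorem 1 shows that no such result holds for proximal gradient with a BB line search, even for generic problems and generic initial step sizes.

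The earlier counterexamples that we know rely on special structure. Nouiehed et al. (2018) give one for projected gradient descent at the boundary of a constraint. Davis & Drusvyatskiy give one at a point where the objective is not $C^2$, and it disappears under a generic linear perturbation. Muşat & Boumal (2025, Remark 6) give one in which an exceptional step size maps an open set exactly onto the saddle point.

The closest in mechanism is the example of Li (2026). There, an attracting cycle of a rescaled stochastic subgradient iteration leads to a non-minimizing point of a function that lacks subdifferential regularity. Our objective is weakly convex, and it is smooth and non-degenerate at the limit.

Irregular dynamics of BB steps are known on convex problems. They include cycles of the projected method (Dai & Fletcher, 2005), chaotic behavior (van den Doel & Ascher, 2012) and open sets without superlinear convergence (Li, Jiang & Hong, 2026). The period-two regime of the quadratic map in (6) is classical (May, 1976). So is the idea of stabilizing an equilibrium by a fast oscillation, as in Kapitza's pendulum. In GIST, the algorithm generates and tunes the oscillation itself.

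Nakayama & Gotoh (2021) show that GIST reaches directionally stationary points, and present this as an advantage over linearized methods. That guarantee is first-order, and our saddle points satisfy it.

## 4. A Numerical Illustration

The proofs take $\varepsilon$ very small, but the oscillation is visible with two variables and moderate numbers. The values below are rounded hand evaluations of the recursion. They are not used in any proof.

Take MCP with $\lambda=\theta=1$, $\eta=2$, $w^\star=(1/2,10)$ and
$$l(w)=\tfrac12(w-w^\star)^TH(w-w^\star)-\tfrac12w_1,\qquad H=\begin{pmatrix}1.001&0.01\\0.01&0.001\end{pmatrix}.$$
The Hessian $A=H-e_1e_1^T$ of $f$ at $w^\star$ has eigenvalues $0.011$ and $-0.009$. Near $w^\star$, an iteration with one backtrack reads
$$\Delta=-\Big(\frac{g_1}{t-1},\frac{g_2}t\Big),\qquad g^+=g+A\Delta,\qquad t^+=2R(\Delta).$$
In the table, $g$ and $\Delta$ are given in units of a small common factor.

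| Iteration | $g$ | BB value (rejected) | $t$ (accepted) | $-\Delta$ |
|---|---|---|---|---|
| $k$ | $(1,\ 1.7998)$ | $0.8825$ | $1.7650$ | $(1.307,\ 1.020)$ |
| $k+1$ | $(0.9885,\ 1.7857)$ | $0.6324$ | $1.2648$ | $(3.733,\ 1.412)$ |
| $k+2$ | $(0.9706,\ 1.7470)$ | $0.8825$ | $1.7650$ | $(1.269,\ 0.990)$ |

After two iterations the pair $(g_2/g_1,t)$ returns to its starting value, and the gradient has shrunk by a factor of about $0.97$. The Jacobian of the return map is approximately $\left(\begin{smallmatrix}1.002&-0.065\\0.423&0.885\end{smallmatrix}\right)$. Its eigenvalues have modulus about $0.96$, which indicates an attracting cycle.

## 5. Conclusions

An exact non-convex proximal step and a BB line search can together stabilize a non-degenerate saddle point. For LSP, SCAD and MCP, this happens from the zero starting point on an open set of data, and it survives small perturbations of every step size. The criticality guarantee for GIST therefore cannot be strengthened to local optimality by a genericity assumption.

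Our results concern exact arithmetic and runs without a stopping rule. The open sets we construct are small, and the columns of $X$ are not standardized. We do not know how often the failure occurs on practical data, or whether it also occurs with the second BB formula.

## Appendix: Proof of Theorem 2

Apply Theorem 1 with $w^{(0)}=0$. Write $l_0(w)=\frac12w^TH_0w-h^Tw+\text{const}$ in the original coordinates and units. We first take $d=5$.

**Least squares.** Choose $X$ with $X^TX/n=H_0$, and put $y=XH_0^{-1}h$. The loss equals $l_0$ up to a constant. All nearby data satisfy the hypothesis of Theorem 1.

**Logistic loss.** Since $n\ge6$, there are vectors $u_1,\dots,u_n\in\mathbb R^5$ with mean zero and $\frac1n\sum_i u_iu_i^T=4H_0$. Let the $i$-th row of $X$ be $y_i(u_i+2\mu h)^T$, and let $\ell$ be the resulting logistic loss.

Put $l(w)=\mu^{-2}\ell(\mu w)$. Then $\nabla l(0)=-h$, and $\nabla^2l\to H_0$ uniformly on $\mathbb B$ as $\mu\to0$. So Theorem 1 applies to $l$ for small $\mu$, and also for all nearby $X$.

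The run of GIST with loss $\ell$ and penalty $\mu^2p(\cdot/\mu)$ is $\mu$ times its run with $l$ and $p$, with the same values of $t$. This proves (ii) for $d=5$.

**More variables.** For $d>5$, append $d-5$ columns of small norm to $X$. For each of the three penalties,
$$\lambda_0:=\inf_{x\ne0}\Big(\frac{t_{\min}|x|}2+\frac{p(x)}{|x|}\Big)>0.$$
If the new columns are small enough, then $|\partial_jl|<\lambda_0$ on $\mathbb B\times\{0\}$ for every $j>5$. From $w_j=0$, the only minimizer of the $j$-th scalar problem in (2) is then zero, for every $t\ge t_{\min}$.

Hence the new coordinates vanish at every trial point, and the run coincides with the five-variable run. All of these conditions hold on an open set of data. ∎
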